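# Robust Inventory Management Under Inconsistent Demand: Hilbert Projection Is an Asymptotically Minimax Repair for Lipschitz Policies on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic robust policy is designed for the demand paths in an uncertainty set $\Omega$, and it may be undefined once observed demand contradicts that set. Wagner (2018) proposed projecting the observed history onto the consistent histories at each review, without a performance guarantee. We prove a guarantee and show that its leading term cannot be improved in the worst case. Let $\Omega\subset\mathscr L^2[0,T]$ be closed, bounded, and convex, and consider a policy with $n$ reviews whose decisions up to each review are jointly $L$-Lipschitz in the demand observed so far. On every path $d$, the projected policy stays within $(0.552\ln n+2.06)L\|d-\omega\|$ of the decisions prescribed for each $\omega\in\Omega$. In the worst case over such sets and policies, the exact factors for projection and for the best nonanticipative repair differ by $O(\ln\ln n)$. Both are asymptotic to $\gamma\ln n$, where $1/2\le\gamma\le\sqrt3/\pi$. If the Lipschitz condition holds within distance $\eta$ of $\Omega$, a lazy form of projection achieves the factor $(2\gamma+o(1))\ln(r/\eta)$ at distance $r$ as $r/\eta\to\infty$, however frequent the reviews. This too is asymptotically minimax. For Lipschitz costs we obtain guarantees outside the uncertainty set, and a single-item model with a long lead time shows that the logarithm is also unavoidable in cost.

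**Keywords:** inventory management • robust optimization • rolling horizon • Hilbert projection

## 1. Introduction

Robust optimization replaces a demand distribution with a set of demand paths. To limit conservatism, the set is usually smaller than the range of demands that can occur, and sets derived from limit theorems exclude atypical paths by design. A static plan can still be carried out when an excluded path occurs. A dynamic policy may not be executable at all: a rolling-horizon policy optimizes over the continuations of the observed history, and there may be none.

Wagner (2018) identified this problem, calling such histories *inconsistent*, and proposed a repair. At each review, one replaces the observed history with the nearest consistent history in $\mathscr L^2$ and applies the policy to the result. The proposal was supported by simulation. It raises three questions. How far can the repaired decisions drift? Could a different repair do better? What happens as reviews become frequent?

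A single projection is nonexpansive, but each review revises the reconstruction of the entire past, while earlier orders cannot be revised. The implemented decisions therefore come from $n$ different reconstructions. Bounding their errors separately gives an amplification factor of $\sqrt n$.

We answer the three questions, in the worst-case sense, for Lipschitz policies on convex uncertainty sets. The correct factor is logarithmic, and projection attains the optimal leading constant among all nonanticipative repairs. A safety margin removes the dependence on the review frequency.

### 1.1. Literature Review

Three streams of research are relevant.

The first is dynamic robust inventory management. Ben-Tal et al. (2004) introduce adjustable robust optimization, Bertsimas et al. (2010) give conditions under which affine policies are optimal, and Bertsimas and Georghiou (2015) design nonlinear rules. Mamani et al. (2017) and Solyalı et al. (2016) study rolling horizons, the former with limit-theorem sets in the style of Bandi and Bertsimas (2012). Wagner (2018) is the closest work to ours. Both the consistency question and the projection repair come from that paper.

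The second stream concerns performance outside the uncertainty set. Ben-Tal et al. (2006) require constraint violations to grow at most linearly with the distance from the set. Ben-Tal et al. (2009) apply this requirement to affine inventory policies, and Ben-Tal et al. (2017) treat nonlinear inequalities. Related criteria appear in Long et al. (2023) and Kurtz and Van Parys (2026). We borrow the linear form of the guarantee from this literature. Our starting point differs, in that we are given a possibly nonlinear policy that is defined only on $\Omega$ and must be extended without seeing the future.

The third stream supplies the mathematical background. Without the timing restriction, Kirszbraun (1934) extends Lipschitz maps at no loss. With it, *linear* maps still extend at no loss, by interpolation in nest algebras (Arveson 1975, Katsoulis et al. 1993). Our lower bounds therefore need nonlinear policies. Our upper bound sums over time scales, as in the inequality of Rademacher (1922) and Menchoff (1923) and in the analysis of triangular truncation (Kwapień and Pełczyński 1970). Lemma 3 adapts the minimax proof of Kirszbraun's theorem (see Minty 1970). Finally, Foster et al. (2024) study how to turn estimators that fit the past into accurate online predictions. They show that using only the latest estimator fails in general. Projection uses only the latest least-squares estimate, and convexity is what makes it succeed here.

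### 1.2. Contributions

Our results concern closed, bounded, convex sets and policies with finite sensitivity, as specified in Definition 1.

1. We prove that projection amplifies an inconsistency by at most $0.552\ln n+2.06$ times the sensitivity of the policy. Finite sensitivity is necessary for any repair to have finite amplification.

2. We prove that projection is asymptotically minimax, including the leading constant. Its worst-case factor is within $O(\ln\ln n)$ of that of the best repair, even when the competing repair is tailored to the set and the policy. We locate the common constant $\gamma$ in $[0.5,0.552]$ but do not determine it exactly.

3. For policies with finite sensitivity on an $\eta$-neighborhood of $\Omega$, we introduce a lazy projection whose guarantee does not depend on $n$. We prove a lower bound with the same leading constant.

4. For Lipschitz costs, we derive guarantees under inconsistent paths, distribution shift, and independent bounded demand. We also construct an inventory model with a lead time of $n$ review periods in which every policy suffers the logarithmic factor in cost.

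### 1.3. Paper Outline

Section 2 defines the model. Section 3 analyzes projection, Section 4 treats frequent review, and Section 5 gives the cost guarantees. Section 6 concludes. The two lower-bound constructions are in the appendix.

## 2. A Model of Inconsistent Demand

### 2.1. Policies and Their Sensitivity

Demand is a rate function $d\in\mathscr L^2[0,T]$. It may be vector valued, with no change to the proofs. The review epochs are $0<\tau_1<\dots<\tau_n<\tau_{n+1}=T$, and $P_id=d\,\mathbf 1_{[0,\tau_i)}$ is the history at review $i$.

The uncertainty set $\Omega$ is nonempty, closed, bounded, and convex. It is therefore weakly compact, so each set $P_i\Omega$ of consistent histories is closed and convex. We write $\Omega_\eta=\{d:\operatorname{dist}(d,\Omega)\le\eta\}$. One example is the strong-law set of Wagner (2018),

$$\Omega^{\rm SL}=\Big\{d:\ a\le d(t)\le b,\ \ \mu_a\le \frac1T\int_0^Td(t)\,dt\le\mu_b\Big\},$$

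where we take $0\le a<\mu<b$ and $\mu_a\le\mu\le\mu_b$.

The decision at review $i$ lies in a real Hilbert space $Y_i$. It might be an order quantity, an ordering rate function, or a target curve. A *policy on a set $S$* is a tuple $u=(u_1,\dots,u_n)$ of maps $u_i:P_iS\to Y_i$. We abbreviate $u_i(P_id)$ to $u_i(d)$ and use the norm $\|u\|^2=\sum_i\|u_i\|^2$. A decision at time zero needs no repair, so we omit it.

**Definition 1.** The *sensitivity* of $u$ on $S$ is the least $L\in[0,\infty]$ such that

$$\sum_{j\le i}\|u_j(\omega)-u_j(\omega')\|^2\le L^2\|P_i(\omega-\omega')\|^2\qquad\text{for all } i \text{ and all }\omega,\omega'\in S.\tag{1}$$

Unless stated otherwise, $S=\Omega$.

For example, the rule in Wagner (2018, Theorem 3) steers inventory by the target curve $(s\bar D+h\underline D)/(s+h)$. Here $s$ and $h$ are the shortage and holding cost rates, and $\bar D$ and $\underline D$ bound cumulative future demand. Each value of this curve is 1-Lipschitz in cumulative past demand. If $u_i$ is the curve on $[\tau_i,\tau_{i+1})$, then Cauchy–Schwarz gives $L^2\le\sum_i\tau_i(\tau_{i+1}-\tau_i)\le T^2/2$.

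### 2.2. Repairs

**Definition 2.** A *repair* of $u$ is a policy $\tilde u$ on all of $\mathscr L^2[0,T]$. Its *amplification* $\kappa(\tilde u)$ is the infimum of the constants $\kappa\ge0$ such that

$$\|\tilde u(d)-u(\omega)\|\le\kappa\|d-\omega\|\qquad\text{for all }d\in\mathscr L^2[0,T],\ \omega\in\Omega.\tag{2}$$

It is infinite if there is no such constant.

Finite amplification forces $\tilde u=u$ on $\Omega$, so the original robust guarantee is kept. The next lemma shows that it also forces finite sensitivity.

**Lemma 1.** *Every repair satisfies $\kappa(\tilde u)\ge L$.*

**Proof.** Assume $\kappa(\tilde u)<\infty$. Given $\omega,\omega'\in\Omega$ and $i$, let $d$ equal $\omega'$ before $\tau_i$ and $\omega$ afterward. Then $\tilde u_j(d)=u_j(\omega')$ for $j\le i$, and $\|d-\omega\|=\|P_i(\omega'-\omega)\|$. Thus (2) implies (1) with $\kappa$ in place of $L$. □

Let $\Pi_id$ be the point of $P_i\Omega$ nearest to $P_id$. The *projection repair* is

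$$u_i^{\rm P}(d)=u_i(\Pi_id).$$

We compare the two worst-case factors

$$C_n^{\rm P}=\sup\frac{\kappa(u^{\rm P})}{L},\qquad C_n^*=\sup\ \inf_{\tilde u}\frac{\kappa(\tilde u)}{L}.$$

Both suprema range over all instances with $n$ reviews and $0<L<\infty$.

**Remark 1.** The formula in Wagner (2018, Lemma 4) clips the history to $[a,b]$ and then projects. This need not give the nearest point. Suppose $[a,b]=[0,1]$, the history takes the values $(3,1)$ on two equal intervals, and its average must be reduced to $3/4$. The formula gives $(3/4,3/4)$, whereas the nearest point is $(1,1/2)$. However, clipping is nonanticipative and does not increase the distance to any $\omega\in\Omega^{\rm SL}$. Our upper bound for $u^{\rm P}$ therefore covers that formula too.

## 3. Repair by Projection

### 3.1. Structural Results

We first isolate what happens along a single demand path.

**Definition 3.** A *chain* of length $n$ consists of closed convex sets $K_1\supseteq\dots\supseteq K_n$ in a Hilbert space, a point $w\in K_n$, and Hilbert-valued maps $f_i$ on $K_i$ such that $(f_1,\dots,f_i)$ is 1-Lipschitz on $K_i$ for every $i$. Let $p_i$ be the point of least norm in $K_i$, and let $p_{n+1}=w$. The *error* of the chain is

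$$E=\Big(\sum_{i=1}^n\|f_i(p_i)-f_i(w)\|^2\Big)^{1/2}.$$

The optimality condition $\langle p_i,x-p_i\rangle\ge0$ gives

$$\|x-p_i\|^2\le\|x\|^2-\|p_i\|^2,\qquad x\in K_i.\tag{3}$$

A policy with $0<L<\infty$, a path $d$, and a point $\omega\in\Omega$ determine the chain

$$K_i=\{x:P_i(d+x)\in P_i\Omega\},\qquad f_i(x)=u_i(d+x)/L,\qquad w=\omega-d.\tag{4}$$

In this chain $p_i=\Pi_id-P_id$, and hence $LE=\|u^{\rm P}(d)-u(\omega)\|$.

**Lemma 2.** *Every chain of length $n$ satisfies $E\le\big(\frac{\sqrt3}{\pi}\ln n+2.06\big)\|w\|$.*

**Proof.** Set $p(t)=p_{\lfloor t\rfloor}$ for $1\le t<n+1$, and $p(t)=w$ for $t\ge n+1$. The function $\rho(t)=\|p(t)\|^2$ is nondecreasing. For $\ell,v>0$, define

$$\Delta_i(\ell,v)=f_i\big(p(i+\ell v)\big)-f_i\big(p(i+\ell v+\ell)\big),\qquad \psi(v)=\ln(1+1/v).$$

The step function $t\mapsto f_i(p(i+t))$ has finitely many jumps, all at positive integers. A jump at $j$ contributes to $\Delta_i(\ell,v)$ exactly when $j/(v+1)\le\ell<j/v$. Therefore

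$$\int_0^\infty\Delta_i(\ell,v)\,\frac{d\ell}{\ell}=\psi(v)\big(f_i(p_i)-f_i(w)\big).$$

We multiply by $\psi(v)$ and integrate, using $\int_0^\infty\psi^2\,dv=\int_0^\infty 2y/(e^y-1)\,dy=\pi^2/3$. The same count of jumps shows that the double integral converges absolutely. Minkowski's inequality then gives

$$\frac{\pi^2}{3}E\le\int_0^\infty B(\ell)\,\frac{d\ell}{\ell},\qquad B(\ell)^2=\sum_i\Big\|\int_0^\infty\psi(v)\Delta_i(\ell,v)\,dv\Big\|^2.\tag{5}$$

Substitute $t=i+\ell v$ in the $i$th term below. The joint Lipschitz property and (3) yield

$$\begin{aligned}\sum_i\int_0^\infty\|\Delta_i(\ell,v)\|^2dv&=\frac1\ell\int_1^{n+1}\sum_{i\le t}\|f_i(p(t))-f_i(p(t+\ell))\|^2dt\\&\le\frac1\ell\int_1^{n+1}\big(\rho(t+\ell)-\rho(t)\big)dt\ \le\ \min\{1,n/\ell\}\|w\|^2.\end{aligned}$$

By Cauchy–Schwarz, $B(\ell)\le(\pi/\sqrt3)\min\{1,\sqrt{n/\ell}\}\|w\|$.

For $\ell<1$, we have $\Delta_i(\ell,v)=0$ unless $v\ge1/\ell-1$. Since $\psi(v)\le1/v$, this gives the further bound $B(\ell)\le\sqrt{\ell/(1-\ell)}\,\|w\|$. Integrating over $(0,1)$, $[1,n]$, and $(n,\infty)$ in (5), we obtain

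$$\frac{\pi^2}3E\le\Big(\pi+\frac{\pi}{\sqrt3}(\ln n+2)\Big)\|w\|.$$

Finally, $(3+2\sqrt3)/\pi<2.06$. □

To compare leading constants, we need a normal form for chains that loses nothing.

**Definition 4.** For $\alpha\in\mathbb R^n_+$ and $1\le i\le n+1$, let

$$S_i=\{x\in\mathbb R^n:x_j=\alpha_j\text{ for }j<i\},\qquad z_i=(\alpha_1,\dots,\alpha_{i-1},0,\dots,0).$$

A *standard chain* $(\alpha,g)$ is a chain with sets $S_1,\dots,S_n$, point $w=\alpha$, and maps $g_i:S_i\to\mathbb R_+$ satisfying $g_i(z_i)=0$. Let $A_n$ be the supremum of $E/\|\alpha\|$ over standard chains of length $n$ with $\alpha\ne0$.

**Lemma 3.** *Every chain of length $n$ satisfies $E\le A_n\big(\|w\|^2-\|p_1\|^2\big)^{1/2}$.*

**Proof.** Let $\rho_i=\|p_i\|^2$, $\alpha_i=(\rho_{i+1}-\rho_i)^{1/2}$, and $K_{n+1}=\{w\}$. We construct a 1-Lipschitz map $\Psi$ on $\mathbb R^n$ such that

$$\Psi(S_i)\subseteq K_i\ \text{ for all }i,\qquad\|\Psi(x)\|^2\le\rho_1+\|x\|^2.\tag{6}$$

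This suffices. Since $\rho_1+\|z_i\|^2=\rho_i$, condition (6) forces $\Psi(z_i)=p_i$. The maps $g_i(x)=\|f_i(\Psi(x))-f_i(p_i)\|$ then form a standard chain with error $E$, and $\|\alpha\|^2=\|w\|^2-\|p_1\|^2$.

Start with $\Psi(\alpha)=w$, and extend from $S_{i+1}$ to $S_i$ for $i=n,\dots,1$. It is enough to add one point at a time, because we can then cover a countable dense subset of $S_i$ and finish by continuity.

Suppose that $\Psi$ is defined on part of $S_i$. Measure arguments from $z_i$ and values from $p_i$. Because $S_i-z_i$ is orthogonal to $z_i$, the norm condition in (6), for an argument $x$ with value $y$, becomes

$$\|y\|^2+2\langle p_i,y\rangle\le\|x\|^2.\tag{7}$$

For a new argument $x$, we need $y\in K_i-p_i$ that satisfies (7) and the Lipschitz inequality with every existing pair. The admissible set defined by (7) is weakly compact, so it suffices to treat finitely many existing pairs $(x_l,y_l)$, $l=1,\dots,k$. Put $x_0=0$, $y_0=0$, and

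$$\phi_0(y)=\|y\|^2+2\langle p_i,y\rangle-\|x\|^2,\qquad\phi_l(y)=\|y-y_l\|^2-\|x-x_l\|^2.$$

Given probability weights $\lambda_0,\dots,\lambda_k$, let $\bar y=\sum_l\lambda_ly_l$. The variance identity gives

$$\sum_l\lambda_l\|\bar y-y_l\|^2=\sum_{l<m}\lambda_l\lambda_m\|y_l-y_m\|^2,\qquad\sum_l\lambda_l\|x-x_l\|^2\ge\sum_{l<m}\lambda_l\lambda_m\|x_l-x_m\|^2.$$

Consequently,

$$\begin{aligned}\sum_{l=0}^k\lambda_l\phi_l(\bar y)\le{}&\sum_{1\le l<m}\lambda_l\lambda_m\big(\|y_l-y_m\|^2-\|x_l-x_m\|^2\big)\\&+\lambda_0\sum_{l\ge1}\lambda_l\big(\|y_l\|^2+2\langle p_i,y_l\rangle-\|x_l\|^2\big)\ \le\ 0.\end{aligned}$$

The functions $\phi_l$ are convex and continuous on the compact convex set $\operatorname{conv}\{y_0,\dots,y_k\}\subseteq K_i-p_i$. By the minimax theorem, some $y$ in this set satisfies $\phi_l(y)\le0$ for every $l$. This is the required value. □

**Lemma 4.** *The sequence $A_n$ is nondecreasing, $A_{mk}\le A_m+A_k$, and $A_n\ge(\ln n-1)/2$. Hence $\gamma=\lim_nA_n/\ln n$ exists and lies in $[1/2,\sqrt3/\pi]$.*

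**Proof.** Appending the set $\{w\}$ and a zero map to a chain preserves its error. Monotonicity thus follows from Lemma 3.

Next, split a chain of length $mk$ into $k$ consecutive blocks of length $m$. Block $j$, with endpoint $p_{jm}$, is itself a chain. By Lemma 3,

$$\sum_{i\in\text{block }j}\|f_i(p_i)-f_i(p_{jm})\|^2\le A_m^2\big(\|p_{jm}\|^2-\|p_{(j-1)m+1}\|^2\big).$$

The right sides sum to at most $A_m^2\|w\|^2$. The sets $K_{jm}$, with the maps of each block grouped together, form a chain of length $k$ whose error is at most $A_k\|w\|$. The triangle inequality proves $A_{mk}\le A_m+A_k$.

For the lower bound, take

$$\alpha=(1,\dots,1),\qquad g_i(x)=\tfrac12\ln\big(1+\|x-z_i\|^2\big).\tag{8}$$

For $x\in S_k$ and $i\le k$, we have $g_i(x)=\frac12\ln(1+k-i+r^2)$, where $r=\|x-z_k\|$. The squared derivatives with respect to $r$ sum to

$$\sum_{j=1}^k\frac{r^2}{(j+r^2)^2}\le\int_0^\infty\frac{r^2\,dt}{(t+r^2)^2}\le1.$$

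Thus (8) is a standard chain. Moreover,

$$\frac{E}{\|\alpha\|}\ge\frac1n\sum_ig_i(\alpha)=\frac{\ln((n+1)!)}{2n}\ge\frac{\ln n-1}2.\tag{9}$$

Finally, $A_n\le\lceil\ln n/\ln m\rceil A_m$ for $m,n\ge2$. Hence $A_n/\ln n$ converges to $\inf_{m\ge2}A_m/\ln m$. Lemma 2 and (9) bound the limit. □

A chain with a large error shows only that projection performs badly. The next lemma turns it into an instance on which *every* repair performs badly. The construction multiplies each decision by a sign that the repair learns one review too late.

**Lemma 5.** *Let $(\alpha,g)$ be a standard chain of length $n$ with $\alpha\neq0$ and error $E$, in which each $g_i$ is $\theta$-Lipschitz. Let $\alpha_{\min}$ be the smallest positive entry of $\alpha$, let $0<\varepsilon\le1/2$, and let $\eta=\varepsilon\alpha_{\min}/2$. For any $n$ review epochs, there are a polytope $\Omega$, a policy $u$ on $\Omega_\eta$ with scalar decisions, and paths $d^\sigma$ and $\omega^\sigma\in\Omega$, indexed by $\sigma\in\{-1,1\}^n$, such that:*

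1. *The sensitivity of $u$ on $\Omega_\eta$ is at most $\sqrt{1+2\theta^2}/(1-\varepsilon)+\varepsilon$.*
2. *$\|d^\sigma-\omega^\sigma\|=\|\alpha\|$ for every $\sigma$.*
3. *Every repair satisfies $\max_\sigma\|\tilde u(d^\sigma)-u(\omega^\sigma)\|\ge E-4\theta\varepsilon\alpha_{\min}\sqrt n$.*

**Proof.** See the appendix. □

We make $\theta$ small by *$m$-fold subdivision*. Given a standard chain of length $k$, place $\alpha_j$ at position $jm$ of a vector of length $mk$, with zeros elsewhere. For $(j-1)m<i\le jm$, use the map

$$x\mapsto g_j(x_m,x_{2m},\dots,x_{km})/\sqrt m.$$

The result is a standard chain with the same $E$, $\|\alpha\|$, and $\alpha_{\min}$, and with $\theta=1/\sqrt m$.

### 3.2. Asymptotic Optimality of Projection

**Theorem 1.** *Over closed, bounded, convex uncertainty sets and policies with finite positive sensitivity:*

1. *$C_n^*\le C_n^{\rm P}\le\frac{\sqrt3}{\pi}\ln n+2.06$ for every $n$.*
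2. *$C_n^{\rm P}-C_n^*=O(\ln\ln n)$.*
3. *$C_n^{\rm P}/\ln n$ and $C_n^*/\ln n$ both converge to $\gamma\in[1/2,\sqrt3/\pi]$.*

**Proof.** Applying Lemma 3 to (4) gives $C_n^*\le C_n^{\rm P}\le A_n$. Lemma 2 bounds $A_n$, which proves part 1.

For $n\ge3$, let $m=\lceil\ln n\rceil$ and $k=\lfloor n/m\rfloor$. Take a standard chain of length $k$, subdivide it $m$-fold, and pad it to length $n$ with zero entries and zero maps. Apply Lemma 5, let $\varepsilon\to0$, and take the supremum over the original chain. This gives

$$C_n^*\ge\frac{A_k}{\sqrt{1+2/m}}\ge A_k-\frac{A_k}m.$$

Since $n\le2mk$, Lemma 4 gives $A_n\le A_k+A_{2m}$. By Lemma 2,

$$0\le A_n-C_n^*\le A_{2m}+A_k/m=O(\ln\ln n).$$

Parts 2 and 3 now follow from $C_n^*\le C_n^{\rm P}\le A_n$ and Lemma 4. □

### 3.3. Discussion of Theorem 1

By (3), the squared revisions of the reconstructed history sum to at most $\operatorname{dist}(d,\Omega)^2$, along any subsequence of reviews. Each time scale can therefore contribute a bounded amount of error, and there are about $\ln n$ scales. For a year of daily reviews the bound is below $5.4$, whereas $\sqrt n$ exceeds $19$. By Lemma 1, projection is also within this factor of the best repair on each individual instance.

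Every projected decision is one that $u$ makes on some consistent history. Fixed constraints on a single decision, such as nonnegativity or a capacity, are therefore preserved. Constraints linking several reviews need not be.

The lower bound is a worst-case statement, and its polytopes have dimension exponential in $n$. A particular set or policy may admit a smaller factor. The paths involved are not extreme, however. They differ from $\mu$ by bounded functions of mean zero, so shrinking them toward $\mu$ places them all in $\Omega^{\rm SL}$ without changing $\kappa/L$.

Convexity cannot be dropped. Consider $2^n$ scenarios indexed by $\sigma\in\{-1,1\}^n$. Their deviations from $\mu$ on $[0,\tau_1)$ are orthonormal, and their deviation on $[\tau_i,\tau_{i+1})$ is $\sigma_i$ times a fixed unit vector. The policy $u_i=\sigma_i/\sqrt2$ has sensitivity at most 1. Erasing the initial deviation moves a path by distance 1 and hides $\sigma_i$ at review $i$. Averaging over $\sigma$ shows that every repair has $\kappa\ge\sqrt{n/2}$.

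## 4. Frequent Review

Theorem 1 rules out a guarantee that is uniform in the review frequency. Such a guarantee becomes possible when the policy has finite sensitivity on a slightly larger set $\Omega_\eta$.

The *lazy projection* $u^{\rm Z}$ stores a correction $e$, initially zero. At review $i$ it proceeds as follows.

1. Compute $p_i=\Pi_id-P_id$.
2. If $\|p_i\|^2>\|e\|^2+\eta^2$, replace $e$ with $p_i$.
3. Make the decision $u_i(P_id+e)$.

The stored correction is either zero or $p_j$ for some $j\le i$. After step 2, inequality (3) gives

$$\|p_i-e\|^2\le\|p_i\|^2-\|e\|^2\le\eta^2.\tag{10}$$

Hence $P_id+e\in P_i\Omega_\eta$, and the decision is defined. On $\Omega_\eta$ the correction is never replaced, so $u^{\rm Z}=u$ there.

**Theorem 2.** *Consider closed, bounded, convex sets $\Omega$ and policies with sensitivity at most $L$ on $\Omega_\eta$, where $\eta>0$ and $0<L<\infty$.*

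1. *For every $n$, every path $d$, and every $\omega\in\Omega$,*
$$\|u^{\rm Z}(d)-u(\omega)\|\le(1+A_k)L\|d-\omega\|,$$
*where $k=1+\lfloor r^2/\eta^2\rfloor$ and $r=\operatorname{dist}(d,\Omega)$. The factor $1+A_k$ is at most $0.552\ln(1+r^2/\eta^2)+3.06$, and it equals $(2\gamma+o(1))\ln(r/\eta)$ as $r/\eta\to\infty$.*

2. *For every $\gamma'<\gamma$ and all sufficiently large $R$, there is an instance, with $n$ depending on $R$ and $\gamma'$, in which every repair admits a path $d$ and an $\omega\in\Omega$ such that*
$$\|d-\omega\|=R\eta,\qquad\|\tilde u(d)-u(\omega)\|\ge2\gamma'(\ln R)L\|d-\omega\|.$$

**Proof.** For part 1, divide the reviews into maximal blocks that use the same correction. Each replacement increases $\|e\|^2$ by more than $\eta^2$, and $\|e\|\le r$. There are therefore at most $k$ blocks. For a block with correction $e$ and last review $j$, inequalities (1) and (10) give

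$$\sum_{i\in\text{block}}\|u_i(d+e)-u_i(d+p_j)\|^2\le L^2\big(\|p_j\|^2-\|e\|^2\big).$$

The next block's correction has norm at least $\|p_j\|$, so these bounds sum to at most $L^2r^2$.

In the chain (4), now keep only the last set of each block and group that block's maps together. By Lemma 3, the decisions $u_i(d+p_j)$, taken over all blocks, are within $LA_k\|d-\omega\|$ of $u(\omega)$. The triangle inequality and $r\le\|d-\omega\|$ give the bound. Lemmas 2 and 4 give the estimates of $A_k$.

For part 2, fix $\varepsilon\in(0,1/2]$ and an integer $m\ge1$, and let $k=\lfloor\varepsilon^4R^2/16\rfloor$. Choose a standard chain of length $k$ with $\|\alpha\|=1$ and $E\ge A_k-1$. Define

$$\alpha'_j=\alpha_j+\varepsilon/\sqrt k,\qquad g_i'(x)=g_i\big((\alpha_jx_j/\alpha'_j)_j\big).$$

This is a standard chain with the same error, and

$$\varepsilon\le\alpha'_{\min}\sqrt k\le\|\alpha'\|\le1+\varepsilon.$$

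Subdivide it $m$-fold and apply Lemma 5. The margin provided by that lemma is at least $\varepsilon^2/(2\sqrt k)\ge2/R$, so we may use the smaller margin $\eta=\|\alpha'\|/R$. Let $L=\sqrt{1+2/m}/(1-\varepsilon)+\varepsilon$. Every repair then has a pair at distance $\|\alpha'\|=R\eta$ for which

$$\frac{\|\tilde u(d)-u(\omega)\|}{L\|d-\omega\|}\ge\frac1L\Big(\frac{A_k-1}{1+\varepsilon}-4\varepsilon\Big).$$

For fixed $\varepsilon$, we have $A_k\sim2\gamma\ln R$ as $R\to\infty$. It remains to choose $\varepsilon$ small and $m$ large enough that $\gamma/((1+\varepsilon)L)>\gamma'$. □

With a margin, the factor is thus governed by the size of the violation relative to the margin. Additional reviews do not weaken the guarantee.

## 5. Cost Guarantees

### 5.1. Performance Outside the Uncertainty Set

Suppose that the cost of a decision sequence $v$ under demand $d$ satisfies

$$|J(v,d)-J(v',d')|\le K_u\|v-v'\|+K_d\|d-d'\|.\tag{11}$$

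For the ordering, holding, and shortage cost of Wagner (2018), with ordering rates as decisions and unit purchase cost $c$, one may take $K_d=\frac23\max\{h,s\}T^{3/2}$ and $K_u=K_d+c\sqrt T$.

**Corollary 1.** *Assume (11), and let $u$ have finite sensitivity $L$ on a closed, bounded, convex set $\Omega$. Put*

$$V=\sup_{\omega\in\Omega}J(u(\omega),\omega),\qquad\Gamma=K_d+K_uL(0.552\ln n+2.06).$$

1. *For every path $d$, $J(u^{\rm P}(d),d)\le V+\Gamma\operatorname{dist}(d,\Omega)$.*

2. *For every distribution $\mathbb P$ on $\Omega$ and every demand distribution $\mathbb Q$ with finite first moment,*
$$\mathbb E_{\mathbb Q}J(u^{\rm P}(d),d)\le\mathbb E_{\mathbb P}J(u(\omega),\omega)+\Gamma\,W_1(\mathbb P,\mathbb Q),$$
*where $W_1$ is the Wasserstein distance for the $\mathscr L^2$ norm.*

3. *Suppose that scalar demand is constant on cells of length $\Delta$, with independent values in $[a,b]$, and that $\Pr(d\in\Omega)\ge\beta>0$. For $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*
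$$J(u^{\rm P}(d),d)\le V+2\Gamma(b-a)\sqrt{\Delta\ln(1/(\beta\varepsilon))}.$$

**Proof.** Theorem 1 and (11) give $J(u^{\rm P}(d),d)\le J(u(\omega),\omega)+\Gamma\|d-\omega\|$ for every $\omega\in\Omega$. (If $L=0$, the policy is constant and this is immediate.) Taking the nearest $\omega$ proves part 1, and integrating against couplings proves part 2.

For part 3, we use Talagrand's (1995) inequality in the following form. If $X$ has independent coordinates in $[0,1]$ and $A$ is closed and convex, then

$$\Pr(X\in A)\Pr(\operatorname{dist}(X,A)\ge t)\le e^{-t^2/4}.$$

Apply it to the rescaled cell values and the step functions in $\Omega$, and then use part 1. □

Part 2 requires only the ordinary Wasserstein distance, whereas general multistage stability results use the nested distance (Pflug and Pichler 2012). Part 3 shows that a convex set with only modest coverage still supports a high-confidence cost bound.

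### 5.2. A Lower Bound for a Single Item

One might hope to avoid the logarithm by controlling cost directly, without tracking a given policy. The following model shows that this is not always possible.

Let $T=2n+1$ and $\tau_i=i$, with lead time $n$ and no initial inventory. Deliveries arrive at rate $\mu$ until time $n+1$. The decision $u_i\in\mathscr L^2[0,1]$ sets cumulative deliveries to

$$Q(n+i+t)=\mu\cdot(n+i+t)+u_i(t),\qquad0\le t<1.$$

With $h=s=1$, $c=0$, and cumulative demand $D$, the cost is $J=\int_0^T|Q(t)-D(t)|\,dt$. Condition (11) holds with $K_u=\sqrt n$ and $K_d=\frac23T^{3/2}$.

**Theorem 3.** *For every $n\ge55$, this model has a polytope $\Omega\subset\Omega^{\rm SL}$ and a minimax-optimal policy on $\Omega$, with nonnegative delivery rates, value $V$, and finite sensitivity $L>0$, for which the following holds. For every policy $\tilde u$ on $\Omega^{\rm SL}$, some $d\in\Omega^{\rm SL}\setminus\Omega$ satisfies*

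$$J(\tilde u(d),d)\ge V+\Big(K_d+K_uL\,\frac{\ln n-4}{8}\Big)\operatorname{dist}(d,\Omega).$$

**Proof.** See the appendix. □

The competing policy need not agree with the optimal policy on $\Omega$, and it may even return stock. Part 1 of Corollary 1 is therefore tight up to an absolute constant factor.

## 6. Conclusion

For Lipschitz policies on closed, bounded, convex sets, the worst-case amplification of inconsistent demand is $(\gamma+o(1))\ln n$ times the sensitivity, and Wagner's projection attains it. With a margin $\eta$, lazy projection replaces $\ln n$ with $2\ln(r/\eta)$ for large violations $r$, again with the optimal leading constant. Both repairs require one convex projection and one evaluation of the original policy at each review.

We have not determined $\gamma$ within $[1/2,\sqrt3/\pi]$, nor whether $C_n^{\rm P}=C_n^*$ for every $n$. It would also be useful to identify the uncertainty sets on which the factor stays bounded without a margin.

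## Appendix A. Auxiliary Proofs

**Proof of Lemma 5.** We define the set and the policy, and then verify the three claims.

*The uncertainty set.* Let $X$ be the Euclidean space indexed by the nonempty words of length at most $n$ over $\{-1,1\}$. For $x\in X$, let $x_j$ be its part on words of length $j$. Let $x^{i,+}$ and $x^{i,-}$ be its parts on words of length at least $i$ whose $i$th letter is $+1$ and $-1$, respectively.

Choose a linear isometry $W$ from $X$ into the bounded mean-zero functions supported on $[0,\tau_1)$. Choose bounded mean-zero unit vectors $\varphi_i$ supported on $[\tau_i,\tau_{i+1})$. For a large constant $M$, put

$$d(x,y)=\mu+Wx+M\sum_{i=1}^ny_i\varphi_i.$$

An arbitrary path $d$ has coordinates $x=W^*(d-\mu)$ and $y_i=\langle d-\mu,\varphi_i\rangle/M$. At review $i$, both $x$ and $y_{<i}=(y_1,\dots,y_{i-1})$ are known.

For a distribution $\nu$ of $\sigma\in\{-1,1\}^n$ and a word $v$ of length $|v|$, define

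$$x(\nu)_v=\alpha_{|v|}\,\nu(\sigma\text{ begins with }v),\qquad y_i(\nu)=\mathbb E_\nu\sigma_i.$$

Let $\Omega$ be the polytope of all paths $d(x(\nu),y(\nu))$.

*The policy.* Extend $g_i$ to $\mathbb R^n$ by ignoring the first $i-1$ coordinates. Let $\theta'=\theta/(1-\varepsilon)$ and $\delta=\eta/\|\alpha\|\le\varepsilon/2$, and require $M\ge\eta\sqrt n/\delta$. Define

$$\begin{aligned}N_j(x)&=\min\{\alpha_j,\ \|x_j\|/(1-\varepsilon)\},&G_i(x)&=\big(g_i(N(x))-4\theta'\eta\big)^+,\\H_i(x)&=\theta'\big(\|x^{i,+}\|-\|x^{i,-}\|\big),&F_i(x)&=\operatorname{median}\{-G_i(x),H_i(x),G_i(x)\},\\\chi_i(y)&=\Big(1-\delta^{-1}\sum_{j<i}\big|1-|y_j|\big|\Big)^+,&u_i&=\chi_i(y)F_i(x).\end{aligned}$$

The map $N$ is $(1-\varepsilon)^{-1}$-Lipschitz, and each $F_i$ is $\sqrt2\,\theta'$-Lipschitz. Since $N$ is bounded, $\|F(x)\|\le\Lambda$ for a constant $\Lambda$ that does not depend on $M$. Also $1=\chi_1\ge\chi_2\ge\cdots\ge0$, and $\chi_i$ is $(\sqrt n/\delta)$-Lipschitz in $y_{<i}$.

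*Step 1: Settled points.* For $1\le l\le n+1$, call $x$ *settled* at $v\in\{-1,1\}^{l-1}$ if

$$\|x_i\|\ge(1-\varepsilon)\alpha_i\quad\text{and}\quad\|x^{i,-v_i}\|\le2\eta\qquad\text{for all }i<l.$$

In that case $N(x)\in S_l$. Since $g_i$ is $\theta$-Lipschitz and vanishes when coordinates $i,\dots,n$ vanish, for $i<l$ we have

$$g_i(N(x))\le\theta'\big(\|x^{i,+}\|+\|x^{i,-}\|\big)\le v_iH_i(x)+4\theta'\eta.$$

Thus either $G_i(x)=0$ or $v_iH_i(x)\ge G_i(x)$. In both cases $F_i(x)=v_iG_i(x)$.

Suppose that $x$ and $x'$ are settled at the same $v$, and that $l\le n$. We use the joint Lipschitz property on $S_l$ for the terms $i<l$, and the individual bound for $i=l$. This gives

$$\sum_{i\le l}|F_i(x)-F_i(x')|^2\le L_0^2\|x-x'\|^2,\qquad L_0=\frac{\sqrt{1+2\theta^2}}{1-\varepsilon}.\tag{A.1}$$

*Step 2: A positive cutoff implies a settled point.* Let a path in $\Omega_\eta$ have coordinates $(x,y)$ with $\chi_l(y)>0$. Then $|y_j|>1-\delta\ge3/4$ for $j<l$. Put $v_j=\operatorname{sign}y_j$.

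There is a $\nu$ with $\|x-x(\nu)\|\le\eta$ and $\|y-y(\nu)\|\le\eta/M\le\delta/\sqrt n$. For this $\nu$,

$$\nu(\sigma\text{ does not begin with }v)\le\tfrac12\sum_{j<l}\big(1-v_jy_j(\nu)\big)\le\delta.$$

For $i<l$, it follows that $\|x^{i,-v_i}\|\le\delta\|\alpha\|+\eta=2\eta$. If $\alpha_i>0$, it also follows that $\|x_i\|\ge(1-\delta)\alpha_i-\eta\ge(1-\varepsilon)\alpha_i$. The latter requirement is trivial if $\alpha_i=0$. Hence $x$ is settled at $v$.

*Step 3: Sensitivity.* Take two paths in $\Omega_\eta$ with coordinates $(x,y)$ and $(x',y')$, and fix a review $k$. Let $\xi=\|y_{<k}-y'_{<k}\|$, and use primes for quantities evaluated on the second path. We claim that

$$\Big(\sum_{i\le k}|u_i-u_i'|^2\Big)^{1/2}\le L_0\|x-x'\|+\frac{2\Lambda\sqrt n}{\delta}\,\xi.\tag{A.2}$$

The left side is at most $2\Lambda$, so we may assume $\xi<1$. Let $\bar\chi_i=\min\{\chi_i,\chi_i'\}$, and let $l$ be the largest index $i\le k$ with $\bar\chi_i>0$. For $j<l$, the signs of $y_j$ and $y_j'$ agree, since otherwise $\xi>3/2$. By Step 2, both points are settled at the same word of length $l-1$. Now write

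$$u_i-u_i'=\bar\chi_i(F_i-F_i')+(\chi_i-\bar\chi_i)F_i-(\chi_i'-\bar\chi_i)F_i'.$$

The first term vanishes for $l<i\le k$ and is otherwise controlled by (A.1). Each of the other two terms, as a vector over $i\le k$, has norm at most $\Lambda\sqrt n\,\xi/\delta$. This proves (A.2).

The squared distance between the two histories is at least $\|x-x'\|^2+M^2\xi^2$. By Cauchy–Schwarz, the sensitivity is at most $\big(L_0^2+4\Lambda^2n/(\delta M)^2\big)^{1/2}$. For large $M$ this is at most $L_0+\varepsilon$, which proves part 1.

*Step 4: The inconsistent paths.* Let $\omega^\sigma\in\Omega$ correspond to the point mass at $\sigma$. Its $x$-coordinate has norm $\|\alpha\|$ and is settled at $\sigma$, and all its cutoffs equal 1. Therefore

$$u_i(\omega^\sigma)=\sigma_i\bar G_i,\qquad\bar G_i=\big(g_i(\alpha)-4\theta'\eta\big)^+.$$

Let $d^\sigma=d(0,\sigma)$, which gives part 2. The history $P_id^\sigma$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. For uniformly random $\sigma$, the sign $\sigma_i$ is thus independent of $\tilde u_i(d^\sigma)$, and

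$$\mathbb E\|\tilde u(d^\sigma)-u(\omega^\sigma)\|^2\ge\|\bar G\|^2.$$

Finally, $\|\bar G\|\ge E-4\theta'\eta\sqrt n\ge E-4\theta\varepsilon\alpha_{\min}\sqrt n$, which proves part 3. □

**Proof of Theorem 3.** Apply the preceding construction to the chain (8), whose maps are $\frac12$-Lipschitz, with $\theta=\varepsilon=1/2$. The sensitivity bound is then below 3, and $4\theta'\eta=1$. By (9),

$$\sum_i\bar G_i\ge n(\ln n-3)/2.\tag{A.3}$$

Let $W$ send the coordinate vectors to disjointly supported translates of one normalized Haar function in $[0,1)$. Let $\phi(t)=\min\{t,1-t\}$ on $[0,1]$, so that $\|\phi'\|=1$, $\int_0^1\phi=1/4$, and $\|\phi\|<1/3$.

For positive constants $\lambda_0,\lambda_1,\lambda_2$, let $\Omega$ consist of the paths $\omega_\nu$ given, for $0\le t<1$ and $1\le i\le n$, by

$$\begin{aligned}\omega_\nu(t)&=\mu+\lambda_0(Wx(\nu))(t),\\\omega_\nu(i+t)&=\mu+\lambda_1y_i(\nu)\phi'(t),\\\omega_\nu(n+i+t)&=\mu+\lambda_2\bar G_iy_i(\nu)\phi'(t).\end{aligned}$$

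Use the policy $u_i=\lambda_2\,\chi_i(y(\nu))F_i(x(\nu))\,\phi$. We choose $\lambda_1$, then $\lambda_2$, and then $\lambda_0$ sufficiently small. All demand paths then lie in $\Omega^{\rm SL}$, and all delivery rates are nonnegative. Once $\lambda_0M\le\lambda_1$, Step 3 above gives $L\le\bar L:=\lambda_2/\lambda_0$. The policy is not constant, so $L>0$.

*Optimality on $\Omega$.* The coordinates of $x(\nu)$ are nonnegative and sum to $n$. The cost on $[0,1)$ is therefore a constant $c_0\le\lambda_0\sqrt n$ that does not depend on $\nu$. With $V=c_0+n\lambda_1/4$, the total cost is

$$J(u(\omega_\nu),\omega_\nu)=V-\frac{\lambda_1}4\sum_i(1-|y_i|)+\frac{\lambda_2}4\sum_i|\chi_iF_i-\bar G_iy_i|.$$

The last sum is a Lipschitz function of $\nu$ that vanishes at every point mass and does not depend on the $\lambda$'s. Moreover, $\nu$ is within total variation distance $\frac12\sum_i(1-|y_i|)$ of a point mass. For small $\lambda_2$, the cost is thus at most $V$ throughout $\Omega$.

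When $\nu$ is a point mass, cost $V$ accrues before time $n+1$, regardless of the decisions. Hence $u$ is minimax optimal, with value $V$.

*Cost outside $\Omega$.* Take the path corresponding to the point mass at $\sigma$, and replace its values on $[0,1)$ with $\mu$. The resulting path $d^\sigma$ lies in $\Omega^{\rm SL}\setminus\Omega$, within distance $\lambda_0\sqrt n$ of $\Omega$.

For uniformly random $\sigma$, the decision at review $i$ is independent of $\sigma_i$. The expected cost on $[n+i,n+i+1)$ is therefore at least $\lambda_2\bar G_i/4$. By (A.3) and the identity $\lambda_2n=K_u\bar L\lambda_0\sqrt n$, some $\sigma$ satisfies

$$J(\tilde u(d^\sigma),d^\sigma)-V\ge\lambda_0\sqrt n\,\Big(K_u\bar L\,\frac{\ln n-3}8-1\Big).$$

Choose $\lambda_0$ small enough that $K_u\bar L\ge8(K_d+1)$. The right side is then at least $\lambda_0\sqrt n\,\big(K_d+K_u\bar L(\ln n-4)/8\big)$. Since $\ln n>4$, $\bar L\ge L$, and $\lambda_0\sqrt n\ge\operatorname{dist}(d^\sigma,\Omega)$, the theorem follows. □
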